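# A Short Proof of the Regret Bound for Non-Stationary Representation Learning in Sequential Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Qin, Menara, Oymak, Ching and Pasqualetti (2021) bounded the regret of an algorithm that plays linear bandits in sequence while their common low-dimensional representation changes. Their analysis proves that the estimated representation converges, using fourth-moment calculations, the matrix Bernstein inequality and the Davis–Kahan theorem. We show that convergence is not needed. The triangle inequality controls the estimate up to an error that does not vanish, and this error costs no more than an oracle already pays. The resulting proof is short and elementary. It also accounts for detection delays and failures, and it loses no logarithmic factor when tasks are long enough.

## 1. Introduction and Problem Setup

An agent that faces related bandit tasks can save exploration by learning the subspace that contains them. When the tasks arrive one by one and the subspace changes without notice, the agent must also decide when to learn it afresh. The Online Representation Learning and Transfer (ORLT) algorithm of Qin et al. (2021) does both. In this paper, we give a simpler proof of its regret bound, which is their Theorem 1.

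**Related Work** Yang et al. (2021) studied a shared representation for linear bandits played concurrently. Qin et al. (2021) introduced ORLT. Their later paper (Qin et al., 2022a) assumes known task boundaries and is organized around the same estimates, and a companion paper (Qin et al., 2022b) relies on it for the accuracy of the representation. Duong et al. (2024, 2026) dispense with task diversity for a fixed representation, at a slower rate. The closest work in method is that of Yang et al. (2022), who perturb the rectangular matrix of task estimates rather than its square. We borrow that idea. Appendix A gives the sources of the other ingredients.

**Problem Setup** Tasks $\theta_1,\dots,\theta_S\in\mathbb R^d$ satisfy $0<\phi_{\min}\le\|\theta_s\|\le\phi_{\max}$. If they are random, we condition on them. Each lasts $N$ rounds, so the horizon is $T=NS$, and switches are not announced. In round $t$ the agent picks $x_t$ in the ellipsoid $\mathcal A=\{x:x^\top Q^{-1}x\le1\}$ and observes $y_t=x_t^\top\theta_{s(t)}+\eta_t$, where $s(t)=\lceil t/N\rceil$. We fix $\lambda_0>0$ with $\lambda_0^2\le\lambda_{\min}(Q)$.

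The noise is i.i.d., centered and $\delta^2$-sub-Gaussian: $\mathbb Ee^{\lambda\eta_t}\le e^{\delta^2\lambda^2/2}$ for all real $\lambda$. We write $\beta\delta$ for its standard deviation. With $g(\theta)=\arg\max_{x\in\mathcal A}x^\top\theta$, the regret is
$$R_T=\sum_{t=1}^T\big(g(\theta_{s(t)})-x_t\big)^\top\theta_{s(t)}.$$

**Assumption 1 (Non-Stationary Representation)** *The task sequence splits into consecutive segments $\mathcal S_1,\dots,\mathcal S_{n_c}$. Segment $\mathcal S_i$ has $D_i\gg r$ tasks, all in $V_i=\mathrm{span}(B_i)$, where $B_i$ has $r_i\le r<d$ orthonormal columns.*

**Assumption 2 (Detectability and Task Diversity)** *There are constants $\kappa_1,\kappa_2,\nu>0$ and an integer $\ell=\Theta(r)$ such that:*

*(a) $\mathrm{dist}(\theta,V_i)\ge\kappa_1\delta\sqrt{d-r_i}$ for each task $\theta$ of $\mathcal S_{i+1}$;*

*(b) $|g(\theta_s)^\top(\theta_{s+1}-\theta_s)|\ge\kappa_2\delta$ for all $s<S$;*

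*(c) any $\ell$ consecutive tasks of $\mathcal S_i$ form a matrix $W$ with $\sigma_{r_i}(WW^\top)\ge\nu$.*

Qin et al. (2021) state (a) through an unspecified norm of $B_{i+1}^\top[B_i]_\perp$, and the proof of their Lemma 4 uses it in the form above. This form follows if their norm is read as $\min_{\|\alpha\|=1}\|[B_i]_\perp^\top B_{i+1}\alpha\|$. With the spectral or Frobenius norm, the regret bound is false (Appendix H). From $D_i\gg r$ we need only $D_i\ge\ell+q$, where $q$ is a constant of the algorithm.

Matrix norms below are spectral. Constants, including those in $\lesssim$ and $O(\cdot)$, may depend on $\phi_{\min},\phi_{\max},\lambda_0,\|Q\|,\kappa_1,\kappa_2,\nu,\beta$, bounds on $\ell/r$, an upper bound on $\delta$, and the tuning constants of Section 2.

**Contributions** Our proof rests on the observation that a crude estimate of the representation suffices. After $k$ learning phases, the triangle inequality bounds the squared distance from a task to the learned subspace by a quantity with mean
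$$O\big((r+d/k)/\sqrt N\big).$$
This does not tend to zero with $k$. However, $r/\sqrt N$ is also the estimation error of an oracle that knows the subspace, so it leaves the order of the regret unchanged. No moment calculation, bias correction, matrix Bernstein inequality or $\sin\Theta$ theorem is then required. The same estimate identifies the rank and justifies both detectors. Finally, the identity (1) below replaces the separate least-squares analyses of learning and transfer.

## 2. The ORLT Algorithm and Its Regret

We recall the components of ORLT and fix the choices that its original description leaves open.

Both base algorithms take a matrix $U=[u_1,\dots,u_p]$ with orthonormal columns. They play each action $\lambda_0u_j$ for $m=\Theta(\sqrt N)$ rounds and record its mean reward $\bar y_j$. They then commit to $g(\hat\theta)$, where $\hat\theta=\lambda_0^{-1}\sum_j\bar y_ju_j$ is the least-squares estimate. If the exploration falls within one task $\theta$, then
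$$\hat\theta=UU^\top\theta+Uz,\qquad \|\hat\theta-\theta\|^2=\|z\|^2+\mathrm{dist}(\theta,\mathrm{span}\,U)^2. \tag{1}$$
The entries of $z$ are noise averages divided by $\lambda_0$. They are independent and $\rho^2$-sub-Gaussian, with $\rho^2\lesssim\delta^2/\sqrt N$.

**Representation Learning** RepL takes $U=I_d$. A learning phase runs RepL on $\ell$ tasks and appends the estimates as columns to a matrix $\hat W$. At the end of the $k$-th phase, $\hat B$ is formed from the left singular vectors of $\hat W$ whose singular values exceed $\sqrt{k\nu}/2$. These are the eigenvectors of $\hat W\hat W^\top/(k\ell)$ with eigenvalue above $\nu/(4\ell)$, so this is the original estimator with an explicit cutoff.

**Representation Transfer** RepT takes $U=\hat B$.

**Representation Switch Detection** Suppose the agent holds an estimate $\hat B$ whose orthonormal complement $\hat B_\perp$ has $p\ge1$ columns. It opens each task by playing the $n_{\rm rsd}$ columns of $\lambda_0\hat B_\perp P$. If $n_{\rm rsd}<p$, then $P\in\mathbb R^{p\times n_{\rm rsd}}$ is a uniformly random orthonormal frame. Otherwise, as in Qin et al. (2022a), $P$ consists of $\lfloor n_{\rm rsd}/p\rfloor$ orthonormal bases followed by such a frame.

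Let $Y$ be the vector of rewards. The task is *flagged* if $\|Y\|/(\delta\sqrt{n_{\rm rsd}})$ lies outside a fixed closed interval $J$, chosen so that
$$\beta\in\mathrm{int}\,J,\qquad(\max J)^2<\beta^2+\lambda_0^2\kappa_1^2/16. \tag{2}$$
Such an interval always exists. Qin et al. (2021) calculate with $\beta=1$ and take $J=[1-\gamma_1,1+\gamma_1]$. In that case (2) holds for all small $\gamma_1>0$, and also whenever $\gamma_1>0$ and $4(1+\gamma_1)\le\lambda_0\kappa_1$.

**Task Switch Detection** Fix $\mu\in(0,1)$. During a commitment stage, the agent compares the mean of the last $n_{\rm tsd}$ rewards with the mean of the earlier rewards of that stage, once there are at least $n_{\rm tsd}$ earlier ones. It raises an *alarm* if they differ by more than $\mu\kappa_2\delta$. Alarms divide time into *episodes*, and the agent treats each episode as a new task.

**The Main Algorithm** Cycle $k=1,2,\dots$ of ORLT consists of a learning phase followed by $k$ tasks of RepT. A flagged task is played with RepL and changes neither $\hat W$ nor the position in the cycle. After $q$ consecutive flagged tasks, where $q\ge1$ is a constant, the agent discards $\hat W$ and $\hat B$ and returns to cycle 1.

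**Theorem 1 (Regret of ORLT)** *Under Assumptions 1 and 2, there are constants $C_0,c_1,c_2>0$ such that the following holds for $N\ge C_0d^2$. For all $n_{\rm rsd},n_{\rm tsd}\ge1$, there is an event $\mathcal G$ with*
$$\Pr[\mathcal G^c]\le 2/T+7Se^{-c_1n_{\rm rsd}}+8T^2e^{-c_2n_{\rm tsd}} \tag{3}$$
*such that*
$$\mathbb E[R_T\mathbf 1_{\mathcal G}]=\tilde O\Big(Sr\sqrt N+\sum_{i=1}^{n_c}dr\sqrt{D_iN}+Sn_{\rm tsd}+Sn_{\rm rsd}\Big). \tag{4}$$
*If $n_{\rm rsd},n_{\rm tsd}\ge C_0\log T$, then $\mathbb ER_T$ itself satisfies this bound. If $N\ge C_0\log^2T$, then $\tilde O$ can be replaced by $O$.*

Two qualifications appear here that the original statement leaves implicit. First, $N$ must be at least of order $d^2$. This is needed for the $\Theta(d\sqrt N)$ exploration rounds of RepL to fit inside a task. Second, the original proof works on the event that detection succeeds, as (4) does. The bound on $\mathbb ER_T$ also pays for the complement of that event, and it fails if $n_{\rm rsd}$ stays bounded (Appendix H).

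**Lower bound.** If cycle $k$ has $k\ell$ transfer tasks, the same proof replaces $dr\sqrt{D_iN}$ by $d\sqrt{rD_iN}$. This is the term in the lower bound stated by Qin et al. (2021). The longer schedule is due to Qin et al. (2022a,b), and the latter paper gives this rate for one representation with known task boundaries.

## 3. Conclusions and Future Work

The analysis of ORLT needs the learned subspace to be only as accurate as the task estimates that are computed inside it. Elementary linear algebra gives that accuracy. A natural next question is whether a different outlier test can keep the same regret when consecutive representations overlap.

# Appendix

## A. Further Related Work

The individual tools are standard. Lemma 1 is the usual net argument (Vershynin, 2018, Section 4.4). Lemma 2 is an easy relative of the bound of Wedin (1972) and of the projection error bound of Luo et al. (2020). Lemma 3 is due to Rusmevichientong and Tsitsiklis (2010). Duong et al. (2024) also express the cost of transfer through the distance from a task to the learned subspace.

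The Gaussian ratio in Lemma 4 appears in Dasgupta and Gupta (2003). Drawing the noise in advance is the reward-stack device (Lattimore and Szepesvári, 2020, Section 4.6). The comparison of means in Lemma 5 and the count of cycles follow Qin et al. (2021).

## B. An Instrumental Lemma

We quote four textbook facts and prove everything else. The first three are in Vershynin (2018, Chapters 2 and 4), and the last is in Bhatia (1997).

* **(F1)** If the $X_j$ are independent and $\rho^2$-sub-Gaussian, then $\sum_ja_jX_j$ is $\rho^2\|a\|^2$-sub-Gaussian. It exceeds $t\ge0$ with probability at most $\exp(-t^2/(2\rho^2\|a\|^2))$.
* **(F2)** If $X_1,\dots,X_n$ are i.i.d. and 1-sub-Gaussian and $0<t\le1$, then $\Pr[|n^{-1}\sum_jX_j^2-\mathbb EX_1^2|>t]\le2e^{-c_0t^2n}$, where $c_0>0$ is absolute.
* **(F3)** The unit sphere of $\mathbb R^p$ has a $1/4$-net with at most $9^p$ points.
* **(F4)** Singular values satisfy $|\sigma_j(W+E)-\sigma_j(W)|\le\|E\|$.

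**Lemma 1 (Norm of the noise)** *Let $E\in\mathbb R^{p\times p'}$ have independent $\rho^2$-sub-Gaussian entries. For $u\ge0$,*
$$\Pr\big[\|E\|^2>18\rho^2(p+p'+u)\big]\le e^{-u},\qquad \mathbb E\|E\|^2\le18\rho^2(p+p'+1).$$

**Proof** Rounding the top singular vectors of $E$ to the nets of (F3) gives net points $x,y$ with $x^\top Ey\ge\|E\|/2$. By (F1) and a union bound, the probability is at most $9^{p+p'}e^{-9(p+p'+u)/4}\le e^{-u}$. Integrating over $u$ bounds the mean. ■

## C. Supporting Result for RepL

**Lemma 2 (Learned subspace)** *Let $W$ have column space $V$ of dimension $r'$, with $\sigma_{r'}(W)\ge\omega$. Let $\hat W=W+E$ with $\|E\|<\omega/2$. Let $\hat V$ be spanned by the left singular vectors of $\hat W$ with singular value above $\omega/2$. Then $\dim\hat V=r'$, and for every $\theta$,*
$$|\mathrm{dist}(\theta,\hat V)-\mathrm{dist}(\theta,V)|\le2\|E\|\,\|\theta\|/\omega.$$

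**Proof** By (F4), $\sigma_{r'}(\hat W)>\omega/2>\|E\|\ge\sigma_{r'+1}(\hat W)$. Hence $\dim\hat V=r'$, and the rank-$r'$ truncation $\tilde W$ of $\hat W$ satisfies $\|\tilde W-W\|\le\sigma_{r'+1}(\hat W)+\|E\|\le2\|E\|$.

Any $x\in V$ equals $Wa$ with $\|a\|\le\|x\|/\omega$, so it is within $2\|E\|\|x\|/\omega$ of $\tilde Wa\in\hat V$. Any $x\in\hat V$ equals $\hat Wa$ with $\|a\|\le2\|x\|/\omega$, so it is within $2\|E\|\|x\|/\omega$ of $Wa\in V$. Apply these two statements to the projections of $\theta$ on $V$ and $\hat V$, and use the triangle inequality. ■

## D. Supporting Result for Commitment in RepL and RepT

**Lemma 3 (Greedy action)** *For any task $\theta$ and any $\hat\theta\in\mathbb R^d$,*
$$\|g(\hat\theta)-g(\theta)\|\lesssim\|\hat\theta-\theta\|,\qquad(g(\theta)-g(\hat\theta))^\top\theta\lesssim\|\hat\theta-\theta\|^2.$$

**Proof** If $\hat\theta=0$, both claims follow from $\|\theta\|\ge\phi_{\min}$. Otherwise let $a=Q^{1/2}\theta$ and $\hat a=Q^{1/2}\hat\theta$, and let $u,\hat u$ be these vectors normalized. Then $g(\theta)=Q^{1/2}u$ and $g(\hat\theta)=Q^{1/2}\hat u$. Moreover,
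$$\|a\|\,\|u-\hat u\|\le\|a-\hat a\|+\big|\|\hat a\|-\|a\|\big|\le2\|a-\hat a\|.$$
Since $\|a\|\ge\lambda_0\phi_{\min}$, the first claim follows. The second follows from $a^\top(u-\hat u)=\tfrac12\|a\|\,\|u-\hat u\|^2$. ■

## E. Supporting Result for Representation Switch Detection

**Lemma 4 (Outlier test)** *There are constants $\epsilon_1,c_1>0$ such that the following holds. Fix $\hat B$ and $\theta$, and let $w=\hat B_\perp^\top\theta\in\mathbb R^p$. With probability at least $1-7e^{-c_1n_{\rm rsd}}$, the task is not flagged if $\|w\|\le\epsilon_1\delta$, and it is flagged if $\|w\|\ge\frac12\kappa_1\delta\sqrt p$.*

**Proof** Write $n=n_{\rm rsd}$ and $Y=h+\eta$, where $h=\lambda_0P^\top w$. Let $b=\|\eta\|/(\delta\sqrt n)$. By (2), there is a constant $a\in(0,1]$ such that $|b-\beta|\le a$ implies
$$[b-a,b+a]\subset J,\qquad b^2+\lambda_0^2\kappa_1^2/16>(\max J)^2. \tag{E.1}$$
Since $|b-\beta|^2\le|b^2-\beta^2|$, fact (F2) gives (E.1) except with probability $2e^{-c_0a^4n}$.

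Set $\epsilon_1=a/\lambda_0$. If $\|w\|\le\epsilon_1\delta$, then $\|h\|\le a\delta\sqrt n$, because $P$ has unit columns. By (E.1), there is no flag.

Now let $\|w\|\ge\frac12\kappa_1\delta\sqrt p$. We claim that $\|P^\top w\|^2/\|w\|^2\ge n/(2p)$ except with probability $4e^{-c_0n/9}$. For $n\ge p$, this follows from $\lfloor n/p\rfloor\ge n/(2p)$. For $n<p$, rotation invariance shows that the ratio is distributed as $\sum_{j\le n}X_j^2/\sum_{j\le p}X_j^2$, with independent standard Gaussians $X_j$. By (F2), outside an event of the stated probability, the numerator is at least $2n/3$ and the denominator at most $4p/3$.

The claim gives $\|h\|^2\ge\lambda_0^2\kappa_1^2\delta^2n/8$. Given such a $P$, fact (F1) yields $h^\top\eta\ge-\|h\|^2/4$ except with probability $e^{-\lambda_0^2\kappa_1^2n/256}$. Then $\|Y\|^2\ge\|\eta\|^2+\|h\|^2/2$, and (E.1) shows that the task is flagged. ■

## F. Supporting Result for Task Switch Detection

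Let $\epsilon_2=\min\{\mu,1-\mu\}\kappa_2/4$. Call a noise sequence *quiet* if, among its first $2N$ terms, every mean of at least $n_{\rm tsd}$ consecutive terms lies in $[-\epsilon_2\delta,\epsilon_2\delta]$.

**Lemma 5 (Alarms)** *Suppose that the agent commits to $x$ with at least $n_{\rm tsd}$ rounds of task $s$ remaining, and that the noise of this stage is quiet. Then the stage raises no alarm during task $s$. If also $s<S$ and $|x^\top(\theta_{s+1}-\theta_s)|\ge(\kappa_2-\epsilon_2)\delta$, it raises one within the first $n_{\rm tsd}$ rounds of task $s+1$.*

**Proof** During task $s$, the two means differ by at most $2\epsilon_2\delta<\mu\kappa_2\delta$. If the stage reaches round $n_{\rm tsd}$ of task $s+1$, then one mean comes entirely from task $s$ and the other from task $s+1$. They differ by at least $(\kappa_2-3\epsilon_2)\delta>\mu\kappa_2\delta$. ■

## G. Proof of Theorem 1

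Every round costs $O(1)$, so $R_T\lesssim SN$. If $\max\{n_{\rm rsd},n_{\rm tsd}\}>N/4$ or $N<C_0\log^2T$, this proves the theorem with $\mathcal G$ the whole space. We exclude these cases and set
$$\zeta^2:=18\rho^2(d+\ell+2\log T)\lesssim\delta^2/\sqrt{C_0}.$$
By taking $C_0$ large, we may assume that $dm\le N/4$, that $\zeta<\sqrt\nu/2$, and that $\zeta/\delta$ is below any required constant.

**Step 1: a reference run.** For each episode, draw in advance the randomness for $P$, the probing noise, the exploration noise for each of $d$ possible columns, and the commitment noise. The label of each round is known before its reward is seen, and no variable is used twice. The law of the process is therefore unchanged. Let $z_s\in\mathbb R^d$ collect the scaled exploration averages of episode $s$. When $U$ has $p$ columns, $z$ in (1) consists of the first $p$ entries of $z_s$.

Using these variables, define a *reference run* in which episode $s$ probes and explores task $s$, and the flagged tasks are exactly the first $q$ of each of $\mathcal S_2,\dots,\mathcal S_{n_c}$. Its schedule of RepL and RepT tasks is deterministic. Let $\hat\theta_s$ be its estimate of $\theta_s$.

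Suppose that this run holds a learned subspace $\hat V_s$ when episode $s$ starts. Since $D_i\ge\ell+q$, it does so at every flagged task. The subspace comes from a matrix $W_s+E_s$ built in $k_s$ learning phases of a single segment $\mathcal S_i$. Task $s$ belongs to $\mathcal S_{i+1}$ if it is flagged, and to $\mathcal S_i$ otherwise. Adding Assumption 2(c) over the phases gives $W_sW_s^\top\succeq k_s\nu B_iB_i^\top$. The $k_s\ell$ columns of $E_s$ are vectors $z_j$ with distinct deterministic indices, so the entries of $E_s$ are independent.

**Step 2: the real run follows the reference run.** Let $\mathcal G$ be the intersection of three events:

* $\mathcal G_1$: $\|z_s\|\le\zeta$ and, where defined, $\|E_s\|\le\zeta\sqrt{k_s}$, for all $s\le S$;
* $\mathcal G_2$: every outlier test in the reference run returns the prescribed answer;
* $\mathcal G_3$: the commitment noise of every episode $s\le S$ is quiet.

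Lemma 1 with $u=2\log T$ gives $\Pr[\mathcal G_1^c]\le2/T$. By (F1) and a union bound over at most $S(2N)^2$ means, $\Pr[\mathcal G_3^c]\le8T^2e^{-c_2n_{\rm tsd}}$, where $c_2=\epsilon_2^2/2$.

On $\mathcal G_1$, Lemma 2 applies with $\omega=\sqrt{k_s\nu}$. It gives $\dim\hat V_s=r_i$ and
$$|\mathrm{dist}(\theta_s,\hat V_s)-\mathrm{dist}(\theta_s,V_i)|\lesssim\|E_s\|/\sqrt{k_s}\le\zeta. \tag{G.1}$$
Thus $\mathrm{dist}(\theta_s,\hat V_s)\le\epsilon_1\delta$ for an unflagged task. For a flagged task, Assumption 2(a) makes this distance at least $\frac12\kappa_1\delta\sqrt{d-r_i}$. The exploration noise determines $\mathcal G_1$ and all the $\hat V_s$. Conditioning on it and applying Lemma 4, we get $\Pr[\mathcal G_1\setminus\mathcal G_2]\le7Se^{-c_1n_{\rm rsd}}$. This proves (3).

On $\mathcal G_1$, (1) and (G.1) also give $\|\hat\theta_s-\theta_s\|\lesssim\zeta$. By Lemma 3 and Assumption 2(b), for $s<S$,
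$$|g(\hat\theta_s)^\top(\theta_{s+1}-\theta_s)|\ge\kappa_2\delta-O(\zeta)\ge(\kappa_2-\epsilon_2)\delta. \tag{G.2}$$

We now argue by induction on the event $\mathcal G$. Suppose that real episode $s$ starts in the state of the reference run, inside task $s$, and at most $n_{\rm tsd}$ rounds late. This holds for $s=1$. The delay, probing and exploration take at most $3N/4$ rounds. The episode therefore produces the reference flag and the estimate $\hat\theta_s$, and it commits with at least $N/4\ge n_{\rm tsd}$ rounds of the task remaining. By Lemma 5, it stays committed until the task ends. By the same lemma and (G.2), the induction hypothesis holds for $s+1$.

**Step 3: summing the regret.** On $\mathcal G$, delays and probes cost $O(Sn_{\rm tsd}+Sn_{\rm rsd})$. By Lemma 3, the remaining regret of task $s$ is $O(pm+N\|\hat\theta_s-\theta_s\|^2)$, where $p=d$ for RepL and $p\le r$ for RepT. We bound the squared error by (1) and (G.1), drop the indicator of $\mathcal G$, and take expectations with Lemma 1. Up to constants, the cost is at most
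$$
\begin{aligned}
dm+Nd\rho^2&\lesssim d\sqrt N&&\text{for a RepL task,}\\
rm+N\rho^2\Big(r+\frac{d+k\ell}{k}\Big)&\lesssim\Big(r+\frac dk\Big)\sqrt N&&\text{for a RepT task in cycle }k.
\end{aligned}
$$

The terms $r\sqrt N$ add up to at most $Sr\sqrt N$. Apart from them, cycle $k$ costs
$$O\big(\ell\cdot d\sqrt N+k\cdot(d/k)\sqrt N\big)=O(dr\sqrt N).$$
If $K$ cycles begin in $\mathcal S_i$, then $K(K-1)/2\le D_i$, so $K\le1+\sqrt{2D_i}$. The flagged tasks add $O(d\sqrt N)$ per segment. Summing over the segments proves (4), with $O$ in place of $\tilde O$.

Finally, take $C_0\ge3/\min\{c_1,c_2\}$. If $n_{\rm rsd},n_{\rm tsd}\ge C_0\log T$, then (3) gives $\mathbb E[R_T\mathbf 1_{\mathcal G^c}]\lesssim T\Pr[\mathcal G^c]=O(1)$. ■

**The longer schedule.** With $k\ell$ transfer tasks in cycle $k$, Steps 1 and 2 are unchanged, and a cycle still costs $O(dr\sqrt N)$ beyond the terms $r\sqrt N$. Now $K\le1+\sqrt{2D_i/\ell}\lesssim\sqrt{D_i/r}$, which gives the term $d\sqrt{rD_iN}$ claimed in Section 2.

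## H. Two Counterexamples

These examples explain how we have read the original statement. They play no part in the proof.

Take $d=4$, $Q=I_4$, $r=\ell=2$, $\lambda_0=\delta=\nu=q=1$, and standard Gaussian noise. The first segment alternates $e_1,e_2$. The second starts with $v=-\cos\psi\,e_1+\sin\psi\,e_4$, where $0<\psi\le\pi/2$, and alternates $v,e_3$. Assumptions 2(b) and 2(c) hold with $\kappa_2=1$. Because $e_3\perp V_1$, the original condition
$$\|B_2^\top[B_1]_\perp\|/\sqrt{d-r_1}\ge\kappa_1\delta/\phi_{\min}$$
holds with $\kappa_1=1/\sqrt2$ and $\phi_{\min}=1$, in both the spectral and the Frobenius norm.

Fix $J$ satisfying (2), and fix $D_1,D_2$ so that task $D_1+1$ would be a transfer task in the absence of flags. Let $n_{\rm tsd}=\lceil C_0\log T\rceil$ and $N\to\infty$. Then $\zeta\to0$ and $\Pr[\mathcal G_1\cap\mathcal G_3]\to1$.

Suppose that $\mathcal G_1\cap\mathcal G_3$ holds and that none of the first $D_1+1$ episodes is flagged. The induction in Step 2 then reaches episode $D_1+1$. By Lemma 5, the agent spends $N-o(N)$ rounds of task $v$ committed to one action, which almost surely lies in $\hat V_{D_1+1}$. By (G.1), each such round costs at least $1-\cos\psi-o(1)$, so $R_T=\Omega(N)$. In both cases below, this happens with probability bounded away from zero, although the right side of (4) is $\tilde O(\sqrt N)$.

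**A spectral or Frobenius bound does not suffice.** Let $n_{\rm rsd}=\lceil C_0\log T\rceil$ and fix $\psi$ with $0<\sin\psi<\epsilon_1$. By (G.1) and Lemma 4, the first $D_1+1$ episodes are all unflagged with probability $1-o(1)$.

**A bounded number of probes does not suffice.** Let $\psi=\pi/2$, so that Assumption 2(a) holds, and fix $n_{\rm rsd}$. Given the past and $P$, the vector $Y$ is Gaussian with identity covariance and bounded mean. Each test therefore raises no flag with conditional probability at least some $p_0>0$ that does not depend on $N$. The first $D_1+1$ episodes are all unflagged with probability at least $p_0^{D_1+1}$.
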